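# THE KIEFER–WOLFOWITZ INEQUALITY FOR DEPENDENT RANDOM VECTORS WITH DOMINATED CONDITIONAL LAWS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^m$, adapted to a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$. Let $P_i$ be the conditional law of $X_i$ given $\mathcal F_{i-1}$, and put $\bar P=n^{-1}\sum_iP_i$. For the orthant $O_x=\{z:z_j\le x_j\text{ for all }j\}$, let $S_n(x)$ be the fraction of the $X_i$ lying in $O_x$, and let $\bar F(x)=\bar P(O_x)$. Define

$$D_n^+=\sup_x\,(S_n(x)-\bar F(x)),\qquad D_n^-=\sup_x\,(\bar F(x)-S_n(x)),\qquad D_n=\max(D_n^+,D_n^-).$$

If the $X_i$ are independent and identically distributed (i.i.d.), $\bar F$ is their common distribution function. For that case Kiefer and Wolfowitz [1, Theorem 1] proved that

$$P\{n^{1/2}D_n>r\}\le c_0e^{-cr^2},\tag{1.1}$$

with positive constants depending only on $m$. We prove three theorems in which independence is replaced by an upper bound on the conditional laws. Statements containing $\pm$ hold for either sign.

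**THEOREM 1.** *For all $m$ and $n$, every adapted sequence, every nonrandom probability measure $\mu$ on $\mathbb R^m$, all $K\ge1$, and all $r\ge m^{1/2}$,*

$$P\{n^{1/2}D_n^\pm>r,\ \bar P\le K\mu\}\le 2400\,\bigl(1+(K-1)r\bigr)\,\frac{(90Kr^2)^{m-1}}{(m-1)!}\,e^{-2r^2}.\tag{1.2}$$

Thus, whenever $\bar P\le K\mu$ almost surely, (1.1) holds for every $c<2$, with $c_0$ depending only on $c$, $m$, and $K$. Integration also gives $E\,n^{1/2}D_n\le C(m\log eK)^{1/2}$ with $C$ absolute.

Every independent sequence, identically distributed or not, meets the condition with $K=1$ and $\mu=\bar P$. It is also met by a Markov chain whose initial and transition densities with respect to $\mu$ are at most $K$, and by any rule for sampling sequentially from $K$ unknown populations. Note that the centering is by $\bar F$, which in general is random.

We recall the earlier work, beginning with the i.i.d. case. For $m=1$ the exponent $c=2$ is from [2], and the best $c_0$ is Massart's [3]. For general $m$, Kiefer [4] obtained every $c<2$, and Alexander [5] gave inequalities of this kind for other classes of sets and for non-identical laws. The bound stated for all $n$ by Naaman [6] has a prefactor which grows with $n$. Adler and Brown [7] showed that the worst-case tail of the Gaussian limit has order $r^{2m-2}e^{-2r^2}$. Talagrand [8] obtained the order $r^{2m-1}e^{-2r^2}$ for every $n$, with a refinement that lowers the power when few of the sets have probability near $1/2$. At $K=1$, (1.2) has the order found by Adler and Brown. Our concern here is with $K>1$.

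For dependent sequences some restriction is necessary, since otherwise $D_n$ need not tend to zero even when $m=1$ [9]. The condition that every $P_i\le K\mu$ is used in smoothed online learning [10], [11], where the bounds contain a factor logarithmic in $n$. Mineiro and Howard [12] treat $m=1$ and obtain a band of width about $(n^{-1}\log Kn)^{1/2}$ when $\bar P\le K\mu$ with $\mu$ uniform. Hultberg, Zachariah, and Ribeiro [13] give bands of data-dependent width for every $m$, again with a logarithmic loss for i.i.d. data. Unlike (1.2), the bands of [12] and [13] hold for all $n$ at once and need no knowledge of $K$. Chaining inequalities for martingales, such as those of [14], can remove the logarithm, but do not give the best exponent. We know of no earlier determination of the best power of $r$ in this setting.

For $K>1$ the right side of (1.2) has one more power of $r$ than for $K=1$. The second theorem shows that this power is needed, however close the fixed number $K$ is to $1$. Write

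$$\Lambda(r)=(2\pi)^{-1/2}\,r^{2m-1}e^{-2r^2}.$$

**THEOREM 2.** *Fix $m$ and $K>1$. Let $g_n(r)$ be the supremum of $P\{n^{1/2}D_n^\pm>r\}$ over all adapted sequences such that $\bar P\le K\mu$ almost surely for some nonrandom probability measure $\mu$. Then*

$$\liminf_{r\to\infty}\,\liminf_{n\to\infty}\,\frac{g_n(r)}{\Lambda(r)}\ge(K-1)K^{m-1}(8/m)^m.\tag{1.3}$$

*If every $P_i$ is required to be at most $K\mu$, the same lower limit is at least $\frac12(K-1)^m(8/m)^m$.*

The leading coefficient in (1.2) is therefore correct, as a function of $K>1$ and $m$, within a factor $C^m$ with $C$ absolute. The source of the extra power is simple. For i.i.d. vectors, only orthants whose probability is within about $1/r$ of $1/2$ contribute to the tail. A dependent sequence can find out early which orthant is ahead, and then give it probability $1/2$.

The third theorem restricts only the one-dimensional marginals, and here the worst-case constant can be found exactly in every dimension. Fix $K_1,\dots,K_m>0$. Let $\mathcal M$ be the class of probability measures $Q$ such that

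$$Q\{z:a<z_j\le b\}\le K_j(b-a)\qquad(0\le a<b\le1,\ 1\le j\le m).$$

Nothing is assumed about the marginals outside $(0,1]$. Define $\Delta_n^\pm$ like $D_n^\pm$, but with $x$ restricted to $[0,1]^m$.

**THEOREM 3.** *For every adapted sequence and all $r\ge m^{1/2}$,*

$$P\{n^{1/2}\Delta_n^\pm>r,\ \bar P\in\mathcal M\}\le\frac{2.3}{r}\,e^{2m-2r^2}\prod_{j=1}^m(1+11K_jr^2).\tag{1.4}$$

*If $g_n^*(r)$ is the supremum of $P\{n^{1/2}\Delta_n^\pm>r\}$ over all adapted sequences with every $P_i\in\mathcal M$ almost surely, then*

$$\lim_{r\to\infty}\liminf_{n\to\infty}\frac{g_n^*(r)}{\Lambda(r)}=\lim_{r\to\infty}\limsup_{n\to\infty}\frac{g_n^*(r)}{\Lambda(r)}=8^mK_1\cdots K_m.\tag{1.5}$$

The sequences giving the lower bounds depend on $r$ and $n$. The numerical constants in (1.2) and (1.4) are not optimal.

Several of our tools are borrowed. Division into cells of size $r^{-2}$ follows Talagrand [8], and our cells imitate Tukey's blocks [15]. Deducing martingale tail bounds from pathwise inequalities is the approach of [16]. Our pathwise inequality uses the "random playout" of [17]; Poisson samples appear in the smoothed setting in [18]. The comparison (2.1) is of Slepian's type [19], for which see also [7] and, for infinitely divisible vectors, [20]. The last factor $1/r$ comes from an inequality of Pinelis [21].

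**2. Proof of Theorem 1.** Throughout, $|u|=\sum_j|u_j|$, $\Psi$ is the standard normal upper tail, $\gamma=e/(e-1)$, and

$$M_k(A)=\sum_{i\le k}\bigl(1_A(X_i)-P_i(A)\bigr).$$

The proof has four steps. We compare two Poisson fields in (2.1). With this we bound the maximum of $M_n$ over a small cell of sets by a single martingale, in (2.4). We estimate the tail of that martingale in (2.6). Finally we divide the orthants into cells and add.

Let $G=G_1\times\dots\times G_m$ be a product of finite sets of reals. Let $A_u$, $u\in G$, be Borel sets which increase with $u$, the smallest being $A_*$ and the largest $A^*$. Put $\chi(z)=(1_{A_u}(z))_{u\in G}$. By a *gauge* we mean an $m$-tuple $\phi$ of nonnegative nondecreasing functions $\phi_j$ on $G_j$. It *controls* a finite measure $\rho$ if

$$\rho(A_v\setminus A_u)\le\sum_j\bigl(\phi_j(v_j)-\phi_j(u_j)\bigr)\qquad\text{whenever }u\le v.$$

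Let $N_\rho(u)$ be the number of points in $A_u$ of a Poisson process of intensity $\rho$, minus $\rho(A_u)$. Let $\Pi_\phi(u)=\sum_j\Pi_j(\phi_j(u_j))$, where the $\Pi_j$ are independent centered Poisson processes of unit rate.

For integrable random vectors in $\mathbb R^G$, write $\xi\prec\eta$ if $E\max(\beta+\xi)\le E\max(\beta+\eta)$ for every $\beta\in\mathbb R^G$. This relation is preserved by positive scaling and by adding an independent vector to both sides. We first show that, if $\phi$ controls $\rho$, then

$$N_\rho\prec\Pi_\phi.\tag{2.1}$$

Let $f(\beta)=\max_u\beta_u$, and consider the generator of the process $s\mapsto N_{s\rho}$,

$$Lf(\beta)=\int\bigl[f(\beta+\chi(z))-f(\beta)-\nabla f(\beta)\cdot\chi(z)\bigr]\rho(dz),$$

at a point $\beta$ with a unique maximizing index $a$. The integrand is zero on $A_a$. Off $A_a$ it is the length of the set of $t\in(0,1)$ for which $z$ belongs to some $A_u$ with $\beta_u>\beta_a-t$. Let $b(t)\ge a$ be the coordinatewise maximum of all $u$ with $\beta_u>\beta_a-t$. Then

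$$Lf(\beta)\le\int_0^1\rho(A_{b(t)}\setminus A_a)\,dt\le\int_0^1\sum_j\bigl(\phi_j(b_j(t))-\phi_j(a_j)\bigr)dt.$$

The field $\Pi_\phi$ has the same form as $N_\rho$: its sets are the unions of the intervals $(0,\phi_j(u_j)]$ on $m$ disjoint lines, and its measure is length. For its generator $L'$ both inequalities above are equalities. Hence $Lf\le L'f$ almost everywhere.

If $f_\epsilon$ is the convolution of $f$ with a centered normal density of covariance $\epsilon I$, it follows that $Lf_\epsilon\le L'f_\epsilon$ everywhere. Taking the two fields independent, we get

$$\frac d{ds}Ef_\epsilon(\beta+N_{s\rho}+\Pi_{(1-s)\phi})=E\,(L-L')f_\epsilon(\beta+N_{s\rho}+\Pi_{(1-s)\phi})\le0.$$

Integrating over $[0,1]$ and letting $\epsilon\to0$ gives (2.1).

Two simpler facts are also needed. The first is

$$E\max\Pi_\phi\le\sum_j(\max\phi_j)^{1/2}.\tag{2.2}$$

Indeed, for a walk started at $0$ with independent centered steps $\eta_k$, the gap $d_k$ between the running maximum and the present position satisfies $d_k=(d_{k-1}-\eta_k)_+$. Thus $Ed_k^2\le Ed_{k-1}^2+E\eta_k^2$. The expected maximum equals the expected final gap, and so is at most the standard deviation of the endpoint. Apply this to each $\Pi_j$.

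The second is a form of Le Cam's Poissonization inequality: if $X$ has law $Q$, then

$$\chi(X)-E\chi(X)\prec\gamma N_Q.\tag{2.3}$$

To see it, generate the Poisson process by taking a Poisson$(1)$ number of terms from an i.i.d. sequence whose first term is $X$. Then $E(N_Q\mid X)=(1-e^{-1})(\chi(X)-E\chi(X))$, and Jensen's inequality applies.

We come to the second step. Let $\phi$ be a nonrandom gauge with values in $[0,h]$, and let $\mathcal E$ be an event of one of two kinds:

(a) $\mathcal E=\{\sum_{i\le n}P_i\le n\nu\}$, where $\nu$ is a nonrandom finite measure controlled by $\phi$;

(b) $\mathcal E=\{n\phi-\sum_{i\le n}\phi^i\text{ is a gauge}\}$, where $\phi^i$ is an $\mathcal F_{i-1}$-measurable gauge which controls $P_i$.

Case (b) will be used in §4. We assert that there are $\mathcal F_i$-measurable variables $y_i$, with $1_{A_*}(X_i)\le y_i\le1_{A^*}(X_i)$, such that almost surely on $\mathcal E$

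$$\max_uM_n(A_u)\le\gamma m(nh)^{1/2}+\sum_{i=1}^n(y_i-p_i),\qquad p_i=E(y_i\mid\mathcal F_{i-1}).\tag{2.4}$$

Define $\mathcal E_k$ like $\mathcal E$, with the sum stopped at $k$. These events decrease to $\mathcal E_n=\mathcal E$, and $\mathcal E_k\in\mathcal F_{k-1}$. On $\mathcal E_k$ introduce an auxiliary vector $R_k$, distributed as

$$N_{n\nu-P_1-\dots-P_k}\ \text{ in case (a)},\qquad\Pi_{n\phi-\phi^1-\dots-\phi^k}\ \text{ in case (b)}.$$

Let $E'$ denote integration over auxiliary vectors only. Regard $M_k$ and $P_k$ as vectors indexed by $G$, and put $Y_k=E'\max(M_k+\gamma R_k)$. By (2.1) and (2.2), $Y_0\le\gamma m(nh)^{1/2}$. By Jensen's inequality, $Y_n\ge\max M_n$. On $\mathcal E_k$, (2.3) gives

$$E(Y_k\mid\mathcal F_{k-1})\le E'\max(M_{k-1}+\gamma N_{P_k}+\gamma R_k)\le Y_{k-1}.$$

The last inequality holds because intensities of independent Poisson processes add; in case (b) we first apply (2.1) to $N_{P_k}$.

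On $\mathcal E_k$ put $W=M_{k-1}-P_k+\gamma R_k$, whose law is determined by $\mathcal F_{k-1}$, and let

$$y_k=E'\max(W+\chi(X_k))-E'\max W.$$

Off $\mathcal E_k$ let $y_k=1_{A_*}(X_k)$. The required bounds on $y_k$ hold because every coordinate of $\chi(X_k)$ obeys them. On $\mathcal E_k$ we have $y_k-p_k=Y_k-E(Y_k\mid\mathcal F_{k-1})\ge Y_k-Y_{k-1}$. Summing proves (2.4).

For the third step we use the following result of Pinelis [21, Corollary 2.2]. If a supermartingale $T_k$ starts at $0$, and each increment lies in an interval of length $1$ whose endpoints are measurable at the preceding time, then for all $t$

$$P\{T_n\ge tn^{1/2}\}\le5.7\,\Psi(2t).\tag{2.5}$$

Now let $y_i\in[0,1]$ be any adapted variables, with conditional means $p_i$. Put $T_n=\sum(y_i-p_i)$ and $\bar p=n^{-1}\sum p_i$. We show that for $0<t\le n^{1/2}$ there is a number $p^*$, depending only on $t$ and $n$, such that for all $d\ge0$

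$$P\{T_n\ge tn^{1/2},\ |\bar p-p^*|\ge d\}\le\frac{2.3}{t}\exp\bigl(-2t^2-t^2d^2/3\bigr).\tag{2.6}$$

Let $\theta=2tn^{-1/2}\le2$ and $\psi(p)=\log(1+(e^\theta-1)p)-\theta p$. Let $p^*\in(0,1)$ maximize $\psi$ on $[0,1]$. Hoeffding's lemma gives $\psi\le\theta^2/8$, while $\psi''\le-(1-e^{-\theta})^2\le-\theta^2/6$. Put $\kappa_i=\log E(e^{\theta(y_i-p_i)}\mid\mathcal F_{i-1})$. By convexity of the exponential, $\kappa_i\le\psi(p_i)$, and therefore

$$\sum_i\kappa_i\le n\psi(\bar p)\le t^2/2-t^2(\bar p-p^*)^2/3.$$

Let $\tilde P$ be the probability with density $\exp(\theta T_n-\sum\kappa_i)$. Every exponential tilt of $y_i$ has variance at most $1/4$, so under $\tilde P$ the conditional mean of $y_i-p_i$ is at most $\theta/4$. Applying (2.5) under $\tilde P$ to $T_k-k\theta/4$ gives $\tilde P\{T_n\ge tn^{1/2}\}\le5.7\,\Psi(t)$. The left side of (2.6) is thus at most

$$5.7\,\Psi(t)\exp\bigl(-2t^2+t^2/2-t^2d^2/3\bigr).$$

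Since $\Psi(t)\le(2\pi)^{-1/2}t^{-1}e^{-t^2/2}$, (2.6) follows.

It remains to construct the cells. We may suppose $r\le n^{1/2}$, because $D_n\le1$. The supremum may be taken over rational $x$, so it suffices to prove (1.2) with $x$ confined to a finite grid $H_1\times\dots\times H_m$.

We may also suppose that $\mu$ has continuous marginals. To arrange this, replace the $j$th coordinate $X_i^{(j)}$ by $\#\{b\in H_j:b<X_i^{(j)}\}+U_i$, where the $U_i$ are new independent uniform variables on $(0,1)$, with $U_i$ added to the filtration at time $i$. Transform $\mu$ in the same way. The domination is preserved, and the deviations at grid points become deviations at integer points.

Put $\nu=K\mu$. For $u\in[0,\infty)^m$ start from $C_0=\emptyset$ and define successively

$$b_j=\sup\{b:\nu(\{z_j>b\}\setminus C_{j-1})\ge u_j\},\qquad C_j=C_{j-1}\cup\{z_j>b_j\},$$

with $\sup\emptyset=-\infty$. Let $C(u)=C_m$. Enlarging $u_j$ or $C_{j-1}$ can only lower $b_j$, so $C(u)$ increases with $u$. By continuity of the marginals,

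$$\nu(C(u))=\min(K,|u|).\tag{2.7}$$

Given $x$, take $u_j=\nu\{z_j>x_j,\ z_l\le x_l\text{ for }l<j\}$. Induction on $j$ shows that $C_j$ differs from $\bigcup_{l\le j}\{z_l>x_l\}$ by a $\nu$-null set. Almost surely no $X_i$ falls in a given set to which $P_i$ assigns mass zero. Hence $M_n(O_x)=-M_n(C(u))$ almost surely on $\mathcal E=\{\bar P\le\nu\}$, and here $|u|\le K$.

Let

$$h=\frac1{11r^2},\qquad t=r-\frac m{2r}.\tag{2.8}$$

Then $r/2\le t\le r-\gamma mh^{1/2}$. The finitely many points $u$ just found lie in the cubes $hk+[0,h]^m$, where $k$ is a vector of nonnegative integers with $|k|\le K/h$. In each cube take a finite grid containing its vertices and its share of these points. For $D_n^-$ use the sets $C(u)$. For $D_n^+$ use their complements, indexed by $-u$. By (2.7), $\nu$ is controlled in either case by a linear gauge with values in $[0,h]$. So by (2.4) a deviation exceeding $rn^{1/2}$ in the cube forces $T_n\ge tn^{1/2}$ on $\mathcal E$, for the martingale attached to that cube.

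On $\mathcal E$ we have $\nu(A)-(K-1)\le\bar P(A)\le\nu(A)$ for every $A$. If $|k|=l$, the bounds on $y_i$ therefore put $\bar p$ (for $D_n^+$, $1-\bar p$) in $[lh-(K-1),(l+m)h]$. Consequently $|\bar p-p^*|\ge d_l$, where $d_l$ is the distance from $lh$ to a fixed interval of length $K-1+mh$. Comparison of the sum with an integral gives

$$\sum_le^{-t^2d_l^2/3}\le1+\frac{K-1+mh+(3\pi)^{1/2}/t}{h}\le2m+68r+11(K-1)r^2.$$

For each $l\le K/h$ the number of cubes is $\binom{l+m-1}{m-1}\le(12Kr^2)^{m-1}/(m-1)!$. By (2.6) the left side of (1.2) is at most

$$4.6\Bigl(\frac{2m}r+68+11(K-1)r\Bigr)\frac{(12Kr^2)^{m-1}}{(m-1)!}\exp\Bigl(-2r^2+2m-\frac{m^2}{2r^2}\Bigr).$$

Finally $(2m/r)e^{-m^2/(2r^2)}<2$, $\ 4.6\cdot70\,e^2<2400$, and $12e^2<90$. Theorem 1 follows.

Applying the theorem to the vectors $(X_i,-X_i)$ shows that (1.2) also holds for the supremum over all rectangles with sides parallel to the axes, with $m$ replaced throughout by $2m$.

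**3. Proof of Theorem 2.** We begin with a Gaussian field whose maximum is known explicitly. Let $0<w\le1/m$, let $W_1,\dots,W_m$ be standard Brownian motions, and let $Z_0,\dots,Z_m$ be standard normal variables, all independent. The field

$$\xi_w(u)=\sum_j\bigl(2W_j(u_j)-W_j(w)\bigr)+(1-mw)^{1/2}Z_0,\qquad u\in[0,w]^m,$$

has covariance $1-2|u-v|$. For $z>0$ we claim that

$$P\{\max\xi_w>z\}\sim(2wz^2)^m\,\Psi(z)\qquad\text{as }wz^2\to\infty.\tag{3.1}$$

By the reflection principle, the density of $w^{-1/2}(2\max_{[0,w]}W_j-W_j(w))$ at $y$ is $2y_+^2$ times the standard normal density. So the probability in (3.1) equals

$$E\Bigl[\prod_{j=1}^m2(Z_j)_+^2;\ T>z\Bigr],\qquad T=w^{1/2}\sum_{j=1}^mZ_j+(1-mw)^{1/2}Z_0.$$

Here $T$ is standard normal, and $Z_j-w^{1/2}T$ is independent of $T$ with variance at most $1$. Conditionally on $T>z$, therefore, $Z_j/(w^{1/2}z)\to1$ in every $L^p$ with $p<\infty$. This proves (3.1).

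We next give a construction which serves for both Theorems 2 and 3. We treat the sign $+$; for the other sign replace $M_n$ by $-M_n$ throughout.

Fix lengths $\ell_1,\dots,\ell_m>0$. Call the interval $(0,\ell_j]$ on the $j$th coordinate axis the $j$th *row*, and let $\lambda$ be length measure on the union of the rows. Let $o$ be the origin, and let $o'$ be a point whose $j$th coordinate exceeds $\ell_j$ for each $j$. For $x\in B=\prod_j[0,\ell_j]$, the orthant $O_x$ contains $o$, omits $o'$, and meets the $j$th row in $(0,x_j]$.

Fix a convex polytope $R\subset B$ of positive volume, and $0<\epsilon<1/3$. We shall build sequences for which

$$\liminf_{r\to\infty}\,\liminf_{n\to\infty}\,\frac{P\{\sup_{x\in R}M_n(O_x)>rn^{1/2}\}}{\Lambda(r)}\ge8^m(1-3\epsilon)^m\operatorname{vol}R.\tag{3.2}$$

For large $r$ put $w=r^{-5/4}$, $q=r^{-7/4}$, and $N=\lfloor r^{5/8}\rfloor$. Cut each row into consecutive *blocks* of length $N(q+w)$, ignoring the remainder. Divide each block into $N$ pairs, each consisting of a *marker* of length $q$ followed by a *window* of length $w$. A choice of one block from each row is *admissible* if the product of the blocks lies in $R$. The number $a_1$ of admissible choices satisfies $a_1(Nw)^m\to\operatorname{vol}R$. We consider only points $x$ all of whose coordinates lie in windows.

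Sampling proceeds in four stages. Stages 1, 2, and 4 have $\lfloor\epsilon n\rfloor$ observations each, and stage 3 has the rest. Their limiting proportions are $s_1=s_2=s_4=\epsilon$ and $s_3=1-3\epsilon$. Each stage has an active set $I$, of length $p=\lambda(I)$, and its observations are drawn independently from

$$\lambda|_I+\tfrac12(1-p)(\delta_o+\delta_{o'}).\tag{3.3}$$

In stage 1 the first marker of every block is active. The contribution of this stage to $M_n(O_x)$ depends only on the blocks containing the $x_j$. Select admissible blocks which maximize it, and call the maximum $V_1$.

In stage 2 the markers of the selected blocks are active. The contribution now depends only on the windows containing the $x_j$. Select one window from each selected block so as to maximize it, and call the maximum $V_2$.

In stage 3 the selected windows are active. Let $V_3$ be the supremum of the contribution over $x$ in their product.

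In stage 4 nothing is active. The contribution is the same for all $x$, and is a symmetric walk with steps $\pm\frac12$. As soon as its sum with $V_1+V_2+V_3$ exceeds $rn^{1/2}$, we stop it by switching to the law $\delta_o$. Let $V_4$ be the maximum of the unstopped walk.

The event in (3.2) occurs if $\sum_tV_t>rn^{1/2}$. The $V_t$ are independent, since the conditional law of each does not depend on the earlier selections. By the central limit theorem (applied in stage 3 to increasing finite sets of $x$) and the reflection principle,

$$\liminf_{n\to\infty}P\Bigl\{\sum_tV_t>rn^{1/2}\Bigr\}\ge P\Bigl\{\sum_ts_t^{1/2}U_t>2r\Bigr\}.\tag{3.4}$$

Here the $U_t$ are independent. For $t\le3$, $U_t$ is twice the supremum, over the orthants competing in stage $t$, of the Brownian bridge belonging to the law (3.3). The variable $U_4$ is the absolute value of a standard normal variable.

Put $a_2=N^m$, $a_3=(8s_3wr^2)^m$, and $a_4=2$. Fix $b>0$, and let $J_t$ be the closed interval with center $2rs_t^{1/2}$ and radius $b$. We show that, as $r\to\infty$,

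$$P\{U_t>z\}\ge(1-o(1))\,a_t\Psi(z)\qquad\text{uniformly for }z\in J_t.\tag{3.5}$$

This is clear for $t=4$. For $t\le3$ we have $p=O(r^{-9/8})$, and each competing orthant has probability within $p/2$ of $1/2$. The standard deviation $\sigma$ of the bridge at such an orthant satisfies $(1-p^2)^{1/2}\le2\sigma\le1$. Hence $U_t>z$ whenever the standardized bridge exceeds $z'=z(1-p^2)^{-1/2}$ somewhere. Since $zp\to0$, we have $\Psi(z')\sim\Psi(z)$.

Suppose that the symmetric difference of two competing orthants has probability $\delta$; then $\delta\le p$. The corresponding increment of the bridge has variance at least $\delta-\delta^2$, and $|\sigma-\sigma'|\le\delta$ when $p$ is small. The correlation $\varrho$ thus satisfies $2\sigma\sigma'(1-\varrho)\ge\delta-2\delta^2$, whence

$$\varrho\le1-2(1-2p)\delta.\tag{3.6}$$

In stages 1 and 2, distinct choices have $\delta\ge q$, so $\varrho\le1-q$ for large $r$. By considering the sum of two standardized values, we see that both exceed $z'$ with probability at most

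$$\Psi\bigl(z'(1-q/2)^{-1/2}\bigr)\le\Psi(z')e^{-qz^2/4}.$$

Now $qz^2$ has order $r^{1/4}$, while $a_1$ and $a_2$ grow polynomially. Bonferroni's inequality gives (3.5).

In stage 3, $\delta=|x-x'|$. Slepian's inequality [19] states that lowering the correlations of a centered Gaussian field of unit variances makes its maximum stochastically larger. By (3.6), the standardized maximum is stochastically at least $\max\xi_{(1-2p)w}$. As $wz^2\to\infty$, (3.1) gives (3.5) in this case too.

Let $Z_1,\dots,Z_4$ be independent standard normal variables, and put $T=\sum_ts_t^{1/2}Z_t$. By (3.5) and monotonicity, uniformly over all real $z$,

$$P\{U_t>z\}\ge(1-o(1))\,a_tP\{Z_t>z,\ Z_t\in J_t\}.$$

Using this for one variable at a time, we find that the right side of (3.4) is at least

$$(1-o(1))\,a_1a_2a_3a_4\,P\{T>2r,\ Z_t\in J_t\text{ for all }t\}.$$

Given $T>2r$, the excess $T-2r$ tends to zero in probability, and the variables $Z_t-s_t^{1/2}T$ are independent of $T$. So the last probability, divided by $\Psi(2r)$, tends to $1$ as first $r$ and then $b$ tend to infinity. Since $2r^{2m}\Psi(2r)\sim\Lambda(r)$, we obtain (3.2).

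For the second assertion of Theorem 2, take $\ell_j=(K-1)/m$ and $R=B$, and do not stop the walk in stage 4. Then $V_4$ is its endpoint, and $a_4$ becomes $1$. Every $P_i$ is at most $\lambda+\frac12(\delta_o+\delta_{o'})$, a measure of mass $K$. Let $\epsilon\to0$.

For (1.3), take $\epsilon$ so small that $K'=K-6\epsilon>1$, and put

$$\ell_j=K'/m,\qquad R=\{x\in B:\tfrac12\le|x|\le K'-\tfrac12\}.$$

A sum of i.i.d. uniform variables has a symmetric unimodal density, so $\operatorname{vol}R\ge(1-1/K')(K'/m)^m$.

Alter stage 3 as follows. Spread the mass at $o$ uniformly over the parts of the rows which precede the selected windows, and the mass at $o'$ over the parts which follow them. This does not change the law of $V_3$. By the definition of $R$, each of these two sets has length at least $1/2$, so $P_i\le\lambda$ during stage 3. Hence $\bar P\le\lambda+3\epsilon(\delta_o+\delta_{o'})$, a measure of mass $K$. Letting $\epsilon\to0$ in (3.2) completes the proof.

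**4. Proof of Theorem 3.** Let $A_x=O_x$ for the sign $+$. For the sign $-$ let $A_x$ be the complement of $O_x$, with the order of the indices reversed. For $h>0$, divide $[0,1]^m$ into $\prod_j\lceil K_j/h\rceil$ equal boxes with sides at most $h/K_j$, and call these $h$-boxes.

On a finite grid in an $h$-box $\prod_j[a_j,b_j]$, containing its vertices, use for the sign $+$ the gauges

$$\phi_j(x_j)=K_j(x_j-a_j),\qquad\phi_j^i(x_j)=P_i\{a_j<z_j\le x_j\}.$$

For the sign $-$ use $(x_j,b_j]$ in place of $(a_j,x_j]$. Then $\phi^i$ controls $P_i$, and $\{\bar P\in\mathcal M\}$ is contained in the event (b) of §2. Thus (2.4) applies.

With $h$ and $t$ as in (2.8), inequalities (2.4) and (2.5) bound the contribution of each box by

$$5.7\,\Psi(2t)\le2.3\,r^{-1}e^{2m-2r^2}.$$

This bound does not depend on the grid. Refining the grids and adding over the boxes proves (1.4).

For the lower bound in (1.5), use (3.2) with $\ell_j=K_j$ and $R=B$. After the $j$th coordinate is divided by $K_j$, the laws (3.3) and $\delta_o$ all belong to $\mathcal M$. Let $\epsilon\to0$.

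For the upper bound, suppose that every $P_i\in\mathcal M$. We first reduce the supremum to a finite set whose size does not depend on $n$. In an $h$-box, the variables $y_i'=y_i-1_{A_*}(X_i)$ from (2.4) lie in $[0,1]$ and have conditional means at most $mh$. For $0<\theta\le1$, their centered conditional moment generating functions are at most $e^{mh\theta^2}$. Taking $\theta=(nh)^{-1/2}$ and refining the grid, we obtain for $nh\ge1$ and $\delta>0$

$$P\Bigl\{\sup_{x\in\text{box}}M_n(A_x)-M_n(A_*)>(\gamma mh^{1/2}+\delta)n^{1/2}\Bigr\}\le\exp(m-\delta h^{-1/2}).\tag{4.1}$$

For fixed $\delta$, the sum of these bounds over all $h$-boxes tends to zero with $h$.

Now fix $0<w\le1/m$, and let $G$ be a fixed finite subset of a $w$-box $\prod_j[a_j,b_j]$. We shall show that, uniformly over the sequences considered,

$$P\{\max_{x\in G}M_n(A_x)>rn^{1/2}\}\le2P\{\max\xi_w\ge2r\}+o(1)\qquad(n\to\infty).\tag{4.2}$$

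Index $G$ by $u_j=K_j(x_j-a_j)\in[0,w]$. With new independent standard normal variables $Z_i$, put

$$\zeta_i(u)=2\bigl(1_{A_u}(X_i)-P_i(A_u)\bigr)+\bigl(2P_i(A_u)-1\bigr)Z_i,\qquad\Sigma_k=n^{-1/2}\sum_{i\le k}\zeta_i.$$

Given $\mathcal F_n$, the sum of the added terms at a maximizer of $M_n$ is symmetric. Hence the left side of (4.2) is at most $2P\{\max\Sigma_n>2r\}$.

The $\zeta_i$ are martingale differences with uniformly bounded conditional third absolute moments. Their conditional covariances are

$$1-2P_i(A_u\triangle A_v)\ge1-2|u-v|,\tag{4.3}$$

with equality when $u=v$. The right side is the covariance of $\xi_w$.

Choose a smooth nonincreasing function $\varphi$, equal to $1$ on $(-\infty,2r-\eta]$ and to $0$ on $[2r,\infty)$. For $\beta\in\mathbb R^G$ set

$$f(\beta)=1-\prod_u\varphi(\beta_u),\qquad f_k(\beta)=Ef\bigl(\beta+(1-k/n)^{1/2}\xi_w\bigr).$$

The third derivatives of the $f_k$ are uniformly bounded, and $\partial_u\partial_vf_k\le0$ for $u\ne v$. Also $f_{k-1}(\beta)=Ef_k(\beta+n^{-1/2}\xi_w)$. Taylor's formula and (4.3) therefore give

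$$Ef_k(\Sigma_k)\le Ef_{k-1}(\Sigma_{k-1})+O(n^{-3/2}).$$

Summing over $k$, we get $P\{\max\Sigma_n>2r\}\le P\{\max\xi_w>2r-\eta\}+O(n^{-1/2})$. Since $\eta>0$ is arbitrary, (4.2) follows.

Take $h$ so small that $\gamma mh^{1/2}\le\delta$. Distribute the vertices of the $h$-boxes among the $w$-boxes, apply (4.2) with $r-2\delta$ in place of $r$, and add the bounds (4.1). Letting $n\to\infty$, then $h\to0$, and then $\delta\to0$, we obtain

$$\limsup_{n\to\infty}g_n^*(r)\le2\prod_j\lceil K_j/w\rceil\;P\{\max\xi_w\ge2r\}.$$

The law of $\max\xi_w$ is continuous, so by (3.1) the right side is asymptotic to $8^m\Lambda(r)\prod_j\bigl(w\lceil K_j/w\rceil\bigr)$ as $r\to\infty$. Letting $w\to0$ proves (1.5), and with it Theorem 3.
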